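# COPS AND INVISIBLE DRUNK ROBBERS:

Claude

*Autonomous unpublished manuscript*

# LINEAR CAPTURE TIME ON REGULAR GRAPHS AND GRAPHS OF BOUNDED AVERAGE DEGREE

ABSTRACT. We study the *Cops and Robber* game on a connected $n$-vertex graph when the robber is both *invisible* and *drunk*: he starts at a uniformly random vertex and performs a simple random walk, about which the cops learn nothing until capture. We prove that $K$ cops, who choose their starting vertices, can capture him in expected time $O(\kappa^2n/K)$, where $\kappa$ is the ratio of the average degree to the minimum degree. Thus one cop needs only $O(n)$ expected turns on every tree, planar graph and regular graph. On these graphs this removes the logarithmic factor from the general "hunter and rabbit" bound. If the ratio of maximum to minimum degree is bounded and $K\le n/2$, the optimal expected capture time is $\Theta(n/K)$, so a lower bound of Kehagias, Mitsche and Prałat has the right order on every such graph. The upper bounds follow from a more general theorem. A robber who follows any known *reversible* Markov chain along the edges of the graph, started from its stationary distribution $\pi$, can be captured in expected time $O(1/(K\pi_{\min}))$.

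## 1. INTRODUCTION

In the game of *Cops and Robber*, which goes back to Nowakowski and Winkler [10] and Quilliot [11], $K$ cops and one robber take turns moving along the edges of a connected graph $G$ with $n$ vertices. The cops win when one of them shares a vertex with the robber. The least $K$ for which they can force this is the *cop number* $c(G)$. The book [3] surveys the subject.

The classical robber is adversarial and visible. Kehagias and Prałat [7] studied a *drunk* robber, who starts at a uniformly random vertex and performs a simple random walk. As long as he is visible, a single cop can capture him in expected time at most $n+o(n)$ on every connected graph, as Komarov and Winkler [8] showed.

Less is known when the drunk robber is *invisible*. Kehagias, Mitsche and Prałat [5] studied the optimal expected capture time $dct_i(G)$ of $c(G)$ cops in this game. They compared it with the corresponding time $ct_i(G)$ against an invisible adversarial robber, and called $F_i(G)=ct_i(G)/dct_i(G)$ the *invisible cost of drunkenness*. They proved a lower bound on $dct_i(G)$ of order $\delta n/(\Delta\,c(G))$, where $\delta$ and $\Delta$ are the minimum and maximum degree. Upper bounds were given family by family in [5, 6, 7], for graphs such as paths, cycles, stars, complete $d$-ary trees and square grids (on the last of these, see Section 6). Broader families, including planar graphs, were proposed in [5] as a direction for research.

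A general upper bound comes from the *hunter and rabbit* game, in which neither player sees the other. Adler, Räcke, Sivadasan, Sohler and Vöcking [1] showed that one hunter captures any rabbit in expected time $O(n\log D)$ on a graph of diameter $D\ge2$. This applies in particular to the drunk robber. The logarithm is necessary on the cycle if the rabbit may jump [1]. Babichenko, Peres, Peretz, Sousi and Winkler [2] related it to Kakeya sets, and showed that it is necessary even against a symmetric random walk with Cauchy-like jumps. For the drunk robber, we know of no published linear bound that covers all trees or all cubic graphs.

In this paper we prove the following.

(1) Suppose the robber follows a reversible Markov chain along the edges of $G$, known to the cops and started from its stationary distribution $\pi$. Then $K$ cops who choose their starting vertices can capture him in expected time $O(1/(K\pi_{\min}))$ (Theorem 5.1).

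(2) The drunk robber can therefore be captured in expected time $O(n/K)$ whenever the average degree is $O(\delta)$. This includes all trees, planar graphs and regular graphs (Theorem 6.1).

(3) If $\Delta/\delta$ is bounded, then $dct_i(G)=\Theta(n/c(G))$ (Corollary 6.2).

Let us indicate where the difficulty lies. On a regular graph, a cop who walks for $n$ turns meets the robber's trajectory once on average, whatever route he takes. But meetings may come in clusters, on many different time scales, and then the probability of at least one meeting is small. As in [1, 2], we control this with the second moment method. The new part is the choice of route.

We show that every connected set of vertices contains a *sprint*, a route along which a reversible chain cannot keep up with the cop. We keep planning sprints in the part of the graph that is not yet well covered. When no sprint is long enough to justify the journey to it, that part has fallen into small pieces, between which the robber rarely travels. We then treat the pieces separately, on a shorter time scale. The losses in this recursion are bounded independently of its depth.

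Section 2 contains notation and some potential theory. Sprints are constructed in Section 3. In Section 4, the core of the paper, we assemble them into one round of search. In Section 5 we iterate the rounds and obtain bounds for general graphs, which we apply to special families in Section 6. Section 7 lists open problems.

## 2. PRELIMINARIES

Throughout, $G=(V,E)$ is a finite, simple, connected graph with $n\ge2$ vertices. We use the following notation and assumptions.

(1) $d(x,y)$ is the distance in $G$. A vertex set is *connected* if it induces a connected subgraph. The *span* of a nonempty set $S$ is $r(S)=1+\max_{x,y\in S}d(x,y)$. If $S$ is connected then $r(S)\le|S|$. If an edge joins $S$ to $S'$ then $r(S\cup S')\le r(S)+r(S')$.

(2) A *walk* is a sequence of vertices in which consecutive terms are equal or adjacent. The $k$-th cop follows a walk $X^k_0,X^k_1,\ldots$ chosen in advance.

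(3) The robber's trajectory $Y_0,Y_1,\ldots$ is a Markov chain with transition matrix $P$. We always assume that $P$ is *admissible*: it is reversible with respect to a strictly positive probability distribution $\pi$, and $P(x,y)=0$ unless $x=y$ or $xy\in E$. The *drunk* robber follows the simple random walk, with $Y_0$ uniform.

(4) The capture time $T$ is the first turn in which a cop and the robber share a vertex. The cops move first in each turn, so this means $X^k_t=Y_{t-1}$ or $X^k_t=Y_t$. Our upper bounds use only the second possibility. We write $dct_i(G,K)$ for the optimal value of $E(T)$ with $K$ cops and a drunk robber, so $dct_i(G)=dct_i(G,c(G))$.

(5) The *mass* of a vertex is $\mu(x)=\pi(x)/\pi_{\min}\ge1$, and $M=\mu(V)=1/\pi_{\min}\ge n$. The mass of a set of trajectories is $\mathbf m(\cdot)=\sum_x\mu(x)\Pr(\,\cdot\mid Y_0=x)$. We put $p_t(x,y)=P^t(x,y)/\mu(y)$, which is symmetric in $x$ and $y$.

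(6) For functions on $V$ we write $\langle f,g\rangle=\sum_x\mu(x)f(x)g(x)$, $\|f\|^2=\langle f,f\rangle$ and
$$\mathcal E(f,g)=\langle f,(I-P)g\rangle=\tfrac12\sum_{x,y}\mu(x)P(x,y)\,(f(x)-f(y))(g(x)-g(y)).$$
We abbreviate $\mathcal E(f,f)$ to $\mathcal E(f)$.

(7) Unless stated otherwise, all constants are absolute. We do not optimize them.

We need one classical estimate (see also [9, Chapter 13]).

**Theorem 2.1** (Varopoulos [12], Carne [4]). *For admissible $P$ and $t\ge1$,*
$$P^t(x,y)\le2\sqrt{\pi(y)/\pi(x)}\;e^{-d(x,y)^2/(2t)}.$$
*In particular, since $\mu\ge1$, we have $p_t(x,y)\le2e^{-d(x,y)^2/(2t)}$.*

Fix a real number $H>0$, the *horizon*, and put $\rho=H/(H+1)$. Note that $\rho^t\ge1/e$ for $t\le H$. For $A\subseteq V$, let $\sigma$ be the first time $t\ge0$ with $Y_t\notin A$, and set $\rho^\infty=0$. Define
$$h_{A,H}(x)=E(\rho^\sigma\mid Y_0=x),\qquad \lambda_H(A)=\sum_{x\in A}\mu(x)h_{A,H}(x),\qquad R_H(x,y)=(1-\rho)\sum_{t\ge0}\rho^tp_t(x,y).$$
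We call $\lambda_H(A)$ the *leak* of $A$. It measures the mass that leaves $A$ in about $H$ turns. The next lemma collects standard facts.

**Lemma 2.2.** *Let $h=h_{A,H}$ and $u=\sum_{i=1}^NR_H(x_i,\cdot)$, where the vertices $x_i$ need not be distinct.*

(a) *$\lambda_H(A)$ is the minimum of $H\mathcal E(f)+\sum_{x\in A}\mu(x)f(x)^2$ over all $f$ equal to $1$ outside $A$, and $f=h$ attains it. In particular $H\mathcal E(h)\le\lambda_H(A)$.*

(b) *$\langle u,1\rangle=N$ and $H\mathcal E(\min(u,1))\le N$.*

(c) *A robber who starts at $x$ is outside $A\cap\{u<1\}$ at some time $t\le H$ with probability at most $e\,(h(x)+u(x))$.*

*Proof.* (a) On $A$ we have $h=\rho Ph$, that is, $H(I-P)h=-h$. Hence $H\mathcal E(h,g)+\langle h,g\rangle=0$ whenever $g$ vanishes outside $A$, so $h$ is the minimizer. Taking $g=1-h$ shows that the minimum is $\lambda_H(A)$.

(b) We have $u+H(I-P)u=\nu$, where $\nu=\sum_i\mathbf 1_{x_i}/\mu(x_i)$. Thus $\langle u,1\rangle=\langle\nu,1\rangle=N$. For $\bar u=\min(u,1)$ we get $H\mathcal E(\bar u)\le H\mathcal E(\bar u,u)=\langle\bar u,\nu-u\rangle\le N$.

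(c) The function $h+u$ satisfies $h+u\ge\rho P(h+u)$ and is at least $1$ outside $A\cap\{u<1\}$. Apply the maximal inequality to the nonnegative supermartingale $\rho^t(h+u)(Y_t)$. $\square$

We will find sets with small leak by averaging over level sets, as in the usual proof of Cheeger's inequality.

**Lemma 2.3.** *Let $\varphi:V\to[0,1]$, $H>0$ and $0<\varepsilon\le1/5$. There is a set $A$ with $\{\varphi=0\}\subseteq A\subseteq\{\varphi<1\}$ and*
$$\lambda_H(A)\le4\varepsilon\,\mu(\{\varphi<1\}\setminus A)+H\mathcal E(\varphi)/\varepsilon^2 .$$

*Proof.* For $i\ge0$ put $s_i=(1-\varepsilon)^i$, $S_i=\{\varphi<s_i\}$ and $f_i=\min\big(1,(\varphi-s_{i+1})_+/(\varepsilon s_i)\big)$. By Lemma 2.2(a),
$$\lambda_H(S_i)\le H\mathcal E(f_i)+\mu(S_i\setminus S_{i+1}).$$
We have $\varphi=\sum_i\varepsilon s_if_i$, and every $f_i$ is a nondecreasing function of $\varphi$. Hence $\sum_i\varepsilon^2s_i^2\mathcal E(f_i)\le\mathcal E(\varphi)$. Moreover,
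$$\sum_is_i^2\,\mu(S_0\setminus S_i)=\sum_j\mu(S_j\setminus S_{j+1})\sum_{i>j}s_i^2\ \ge\ \frac1{4\varepsilon}\sum_js_j^2\,\mu(S_j\setminus S_{j+1}).$$
Therefore
$$\sum_is_i^2\big(\lambda_H(S_i)-4\varepsilon\mu(S_0\setminus S_i)\big)\le H\mathcal E(\varphi)/\varepsilon^2.$$
Since $\sum_is_i^2\ge1$, one of the sets $S_i$ is as required. $\square$

## 3. EVERY CONNECTED SET CONTAINS A SPRINT

By Theorem 2.1, a cop who runs along a shortest path of $G$ quickly leaves the robber behind. We need the same effect inside an arbitrary connected set, which may contain no long shortest path of $G$. The cop will be allowed to leave the set, but only some of the times at which he is inside it will count. These times, together with the vertices then occupied, are called *marks*.

**Lemma 3.1.** *There is a constant $c_1>0$ with the following property. For every connected set $S$ and every integer $1\le\ell\le100\,r(S)$, there is a walk $w_1,\ldots,w_\ell$ with at least $c_1\ell$ marks, all at vertices of $S$, such that*
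$$d(w_i,w_j)\ge c_1|i-j|^{2/3}\quad\text{for all marked times }i,j.\tag{1}$$

We call such a walk a *sprint of length $\ell$ in $S$*. By Theorem 2.1, every marked time $j$ of a sprint satisfies
$$\sum_{i\text{ marked}}p_{|i-j|}(w_i,w_j)\le1+4\sum_{t\ge1}e^{-c_1^2t^{1/3}/2}=:C_1<\infty.\tag{2}$$

*Proof of Lemma 3.1.* Define the *value* of a marked walk to be its number of marks minus $1/16$ of its number of steps. Put $v(R)=\frac14+\frac12R^{-0.1}$. Let $R_0$ be a sufficiently large constant, and let $c_1=\min\{(2R_0)^{-2/3},1/800\}$. We prove the following by induction on the integer $R\ge1$.

*Claim. Let $\gamma$ be a path from $x$ to $y$, without repeated vertices, that stays within distance $R$ of $x$. Suppose $d(x,y)\ge R/2$. Then there is a marked walk from $x$ to $y$ that satisfies (1), has all its marks on $\gamma$, takes at most $4R^{1.1}$ steps, and has value at least $v(R)\,d(x,y)$.*

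Suppose first that $R\le R_0$. If $\gamma$ has at most $2R$ edges, follow it and mark every vertex. The value is at least $\frac{15}{16}d(x,y)$. Otherwise do this for the first $2R$ edges, and then go to $y$ in at most $2R$ further steps. The value is at least $2R-R/4\ge d(x,y)$. In both cases the marks are at distinct vertices and at most $2R_0$ steps apart, so (1) holds.

Now let $R>R_0$, and put $a=\lceil R^{0.9}\rceil$, $b=\lceil R^{0.8}\rceil$ and $q=\lceil8R/a\rceil$. Starting with $z_1=x$, we select pieces of $\gamma$ by a form of loop erasure. Given $z_i$, stop if $i>q$, or if the rest of $\gamma$ stays at distance less than $a$ from $z_i$. Otherwise:

* let $\gamma_i$ be the part of $\gamma$ from $z_i$ to the first later vertex at distance $a$ from $z_i$;
* let $z_{i+1}$ be the last vertex of $\gamma$ within distance $b$ of $\gamma_i$;
* let $e_i$ be a vertex of $\gamma_i$ with $d(e_i,z_{i+1})\le b$.

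If $z_{i+1}=y$, the procedure stops at the next step. If not, all of $\gamma$ from $z_{i+1}$ onwards is at distance at least $b$ from $\gamma_i$. So the pieces are pairwise at distance at least $b$.

Put $d_i=\max\{d(z_i,e_i),a/2\}$, so that $d(z_i,z_{i+1})\le d_i+b$. If $d(z_i,e_i)\ge a/2$, apply the induction hypothesis, with radius $a$, to the part of $\gamma_i$ from $z_i$ to $e_i$. Otherwise apply it to all of $\gamma_i$, and then go to $e_i$ in at most $2a$ steps. The latter walk has value at least $v(a)a-a/8\ge v(a)a/2$. In either case we reach $e_i$ with value at least $v(a)d_i$. Continuing to $z_{i+1}$, we obtain a walk of at most $4a^{1.1}+3a$ steps and of value at least
$$v(a)d_i-b/16\ \ge\ v'\cdot(d_i+b),\qquad\text{where }v'=v(a)-2b/a.$$
Now $a^{-0.1}\sim R^{-0.09}$, while $b/a$ and $a/R$ are $O(R^{-0.1})$. Hence $v'-2a/R\ge v(R)$ if $R_0$ is large.

Concatenate these walks and finish with a shortest path to $y$. If there are $q$ pieces, the value is at least $4Rv'-R/8\ge v(R)\,d(x,y)$. If there are fewer, the final path has fewer than $a$ steps and $\sum_i(d_i+b)\ge d(x,y)-a$. The value is then at least
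$$v'\,d(x,y)-a\ \ge\ (v'-2a/R)\,d(x,y)\ \ge\ v(R)\,d(x,y).$$
The number of steps is at most $q(4a^{1.1}+3a)+2R=O(R^{1.09})$, which is at most $4R^{1.1}$ for large $R_0$. Marks on the same piece satisfy (1) by induction. Marks on different pieces satisfy it because $b\ge(4R^{1.1})^{2/3}$. This proves the Claim.

The lemma is trivial if $|S|=1$. Otherwise put $R=r(S)-1$, so that $\ell\le200R$, and apply the Claim to a path in $S$ between two vertices at distance $R$. We obtain a walk with $m\ge R/4$ marks and at most $17m$ terms. If it has at most $\ell$ terms, prolong it by waiting; it has at least $\ell/800$ marks. Otherwise it is covered by at most $34m/\ell$ blocks of $\ell$ consecutive terms, and one block has at least $\ell/34$ marks. $\square$

## 4. ONE ROUND OF SEARCH CAPTURES A CONSTANT FRACTION

This section is devoted to the following theorem. For $A=V$ the leak is zero. In that case the theorem says that $k\le M$ cops capture a robber started from $\pi$, with probability at least $c_2$, within $O(M/k)$ turns.

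**Theorem 4.1.** *Let $L=8\cdot10^9$. There is a constant $c_2>0$ with the following property. Let $P$ be admissible, let $k\ge1$ be an integer, let $H=L\lceil M/k\rceil$, and let $A\subseteq V$ satisfy $\lambda_H(A)\le\mu(A)/100$. Then there are $k$ walks such that the trajectories which have $Y_0\in A$ and $Y_H\in A$, and which meet one of the walks at some time $t\le H$, have mass at least $c_2\mu(A)$.*

### 4.1. Cells and the guide.

We will repeatedly split $V$ into connected sets, called *cells*, by means of the next lemma.

**Lemma 4.2.** *Let a connected set $Q$ be partitioned into connected sets ("atoms"), each of span less than $r(Q)/100$. Then $Q$ can be partitioned into at least two connected unions of atoms, each of span at least $r(Q)/10$.*

*Proof.* Write $r=r(Q)$. Call a connected union of atoms a *seed* if its span lies in $[r/10,r/5]$. By adding adjacent atoms one at a time, we see that every connected union of atoms of span at least $r/10$ contains a seed. Take a maximal family of disjoint seeds. Each component of the rest of $Q$ has span less than $r/10$ and is adjacent to some seed; attach it to one such seed. The resulting sets have span at most $r/5+2r/10<r$, so there are at least two of them. $\square$

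A *hierarchy* is a rooted tree of connected sets with root $V$, in which the children of each non-leaf $Q$ partition $Q$ and have span at least $r(Q)/10$. Any hierarchy can be toured in time $O(M)$, however deep it is.

**Lemma 4.3.** *For every hierarchy there are a walk (the "guide") and time intervals $I(Q)\subseteq[0,60M)$ such that, for every cell $Q$:*

(a) *the intervals of the children of $Q$ are disjoint subintervals of $I(Q)$;*

(b) *$I(Q)$ consists of between $39\mu(Q)$ and $60\mu(Q)$ consecutive integers;*

(c) *during $I(Q)$ the guide is within distance $r(Q)$ of $Q$.*

*Proof.* We work upwards from the leaves. For all $x,y\in Q$ we construct a suitable walk for the subtree rooted at $Q$, which goes from $x$ to $y$ and has exactly
$$\lfloor60\mu(Q)-20(d(x,y)+1)\rfloor$$
terms. Since $d(x,y)+1\le r(Q)\le\mu(Q)$, this number is at least $39\mu(Q)$. It is enough to use at most this many terms, because we can then wait at $y$. For a leaf we use a shortest path.

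For a non-leaf, choose distinct children $Q_1,\ldots,Q_m$ and vertices $x_i,y_i\in Q_i$ such that $x_1=x$, $y_m=y$, and $y_i$ is adjacent to $x_{i+1}$. Concatenate the walks for $(Q_i,x_i,y_i)$. By the triangle inequality this uses at most $60\sum_i\mu(Q_i)-20(d(x,y)+1)$ terms.

Precede this walk by one round trip from $x$ for every other child $Q'$. The trip uses the walk for $Q'$ between two of its vertices at distance $r(Q')-1$. It adds at most
$$2r(Q)+60\mu(Q')-20r(Q')\le60\mu(Q')$$
terms. Summing over the children completes the induction. $\square$

### 4.2. Planning the sprints.

Let $k$, $H$ and $A\neq\emptyset$ be as in Theorem 4.1. Put
$$\tau=\lceil M/k\rceil,\qquad\eta=10^{-9},\qquad H_j=\eta^jH.$$
Thus $H_1=8\tau$ and $H_2\le\tau$. Let $J$ be the least $j\ge1$ with $H_{j+1}<60$.

The plan is made in stages $j=1,\ldots,J$, before the game begins. We maintain a partition of $V$ into cells, initially $\{V\}$, and write $\mathcal P_j$ for the partition at the start of stage $j$.

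Each sprint we create is assigned to a current cell. The *load* of a cell is the sum of $\ell/\mu(Q')$ over all sprints assigned so far to the cell or to one of its ancestors, where $\ell$ is the length of the sprint and $Q'$ is the cell to which it is assigned. A cell is *saturated* if its load is at least $1$.

Stage $j$ produces a set $A_j$ and a function $u_j$. We write
$$h_j=h_{A_j,H_j},\qquad\lambda_j=\lambda_{H_j}(A_j),\qquad F_j=A_j\cap\{u_j<1\}.$$
Informally, $F_j$ is the region that is not yet well covered. We start with $A_0=A$ and $u_0=0$. Stage $j$ has two steps.

**Step 1.** Put
$$W_j=\sum_{i<j}\big(h_i+\min(u_i,1)\big).$$
Apply Lemma 2.3 with $\varphi=\min(1,(12W_j-1)_+)$, horizon $H_j$ and $\varepsilon=1/400$. Since $W_j\ge1$ outside $F_{j-1}$, we get a set $A_j$ with
$$\{W_j\le1/12\}\subseteq A_j\subseteq\{W_j<1/6\}\subseteq F_{j-1},\tag{3}$$
$$\lambda_j\le\tfrac1{100}\mu(A_{j-1}\setminus A_j)+4800^2\,H_j\mathcal E(W_j).\tag{4}$$

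**Step 2.** Set $u_j=0$; the set $F_j$ shrinks as $u_j$ grows. As long as some current cell $Q$ is unsaturated, meets $F_j$, and satisfies $60\mu(Q)>H_{j+1}$, do the following.

* If $Q\cap F_j$ has a component $S$ with $r(S)\ge r(Q)/100$, create a sprint of length $\min\{r(Q),\tau\}$ in $S$ and assign it to $Q$. For each of its marks, at vertex $x$ say, add $R_{H_j}(x,\cdot)$ to $u_j$.
* Otherwise $r(Q)>100$. Split $Q$ by Lemma 4.2, taking as atoms the components of $Q\cap F_j$ and the single vertices of $Q\setminus F_j$.

A sprint raises the load of its cell by at most $1$, so all loads stay below $2$. Also,
$$\text{total length of all sprints}=\sum_{Q\text{ current}}\mu(Q)\cdot\text{load}(Q)\le2M.\tag{5}$$
As there are fewer than $n$ splits, the procedure terminates. The cells that ever occur form a hierarchy. From now on $u_j$ and $F_j$ denote their values at the end of stage $j$. The construction has the following three properties.

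**(P1)** Every component of $F_j$ lies inside one cell of $\mathcal P_{j+1}$. Indeed, the uncovered region only shrinks, and no split separates one of its current components.

**(P2)** Let $j\ge2$. If a cell $Q\in\mathcal P_j$ contains a mark of stage $j$ or later, then $60\mu(Q)\le H_j$. Indeed, $Q$ was unsaturated and met $F_{j-1}$ when stage $j-1$ ended.

**(P3)** Every vertex of $F_J$ lies in a saturated cell of the final partition. This holds because $H_{J+1}<60$.

### 4.3. The plan contains many marks.

Let $N_j$ be the number of marks created in stage $j$, with $N_0=0$, and let $N=\sum_jN_j$.

**Lemma 4.4.** $N\ge\mu(A)/(48+2/c_1)$.

*Proof.* Put $\Lambda=\sum_{j=0}^J\lambda_j$. Since $\sqrt{\mathcal E}$ is a seminorm, Lemma 2.2(a),(b) gives
$$\sqrt{H_j\mathcal E(W_j)}\le\sum_{i<j}\eta^{(j-i)/2}\big(\sqrt{\lambda_i}+\sqrt{N_i}\big).$$
By Young's convolution inequality,
$$\sum_{j=1}^JH_j\mathcal E(W_j)\le\Big(\sum_{m\ge1}\eta^{m/2}\Big)^2\cdot2(\Lambda+N)\le8\eta(\Lambda+N).$$
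Now sum (4) over $j$, and use $\lambda_0\le\mu(A)/100$ and $4800^2\cdot8\eta<1/2$. We obtain $\Lambda\le\mu(A)/50+(\Lambda+N)/2$, that is,
$$\Lambda\le\mu(A)/25+N.\tag{6}$$

Take $x\in A\setminus F_J$, and let $j\le J$ be the largest index with $x\in A_j$. If $j<J$, then $W_{j+1}(x)>1/12$ by (3). If $j=J$, then $u_J(x)\ge1$. In both cases
$$\sum_{i:\,x\in A_i}\big(h_i(x)+u_i(x)\big)\ge\frac1{12}.$$
Multiplying by $\mu(x)$ and summing over $x$ gives $\mu(A\setminus F_J)\le12(\Lambda+N)$.

By (P3) and (5), $\mu(F_J)$ is at most the total length of the sprints, which is at most $N/c_1$. Together with (6), these bounds yield
$$\mu(A)\le\tfrac{12}{25}\mu(A)+24N+N/c_1,$$
and the lemma follows. $\square$

### 4.4. Scheduling the sprints.

Take the guide of Lemma 4.3, prolonged indefinitely by waiting. A sprint assigned to $Q$ is *long* if $r(Q)>\tau$, and *short* otherwise. By (P2), all long sprints belong to stage 1. The random choices below are independent for different sprints.

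Every long sprint gets a cop of its own. He waits at its first vertex and starts it at a uniformly random time in $\{0,\ldots,\tau-1\}$. By (5), this takes at most $2M/\tau\le2k$ cops.

Now consider a short sprint assigned to $Q$. Its length is $r=r(Q)$. Choose a *slot* $[s,s+7r]\subseteq I(Q)$ uniformly at random; there are at least $32\mu(Q)$ choices. Every vertex of the sprint is within distance $3r$ of every position of the guide during $I(Q)$. So a cop can leave the guide at time $s$, run the sprint at times $s+3r+1,\ldots,s+4r$, and rejoin the guide at time $s+7r$.

We *cancel* a short sprint if its slot meets the slot of a short sprint created earlier. The earlier sprint must then be assigned to a cell $Q'\supseteq Q$, so its length is $r'\ge r$. Their slots meet with probability at most $15r'/(32\mu(Q'))$. The load of $Q$ was less than $1$ when the later sprint was created. Hence that sprint is cancelled with probability less than $1/2$.

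The short sprints are shared among cops numbered $i=0,1,\ldots,60k$. Cop $i$ covers the guide's time interval $[i\tau,(i+8)\tau)$, and for him guide time $t$ is game time $t-i\tau$. He follows the guide, except when running those of his sprints that are not cancelled. The sprints are allocated as follows.

* A short sprint of stage 1 goes to cop $\lfloor s/\tau\rfloor$.
* A sprint of a later stage goes to cop $\lfloor\min I(Q^*)/\tau\rfloor$, where $Q^*$ is the cell of $\mathcal P_2$ containing its marks.

In both cases the slot lies within that cop's interval; in the second case this is because $|I(Q^*)|\le H_2\le\tau$. In total we use at most $63k$ cops.

For a mark $a$, let $x_a$ be its vertex, $j(a)$ its stage, and $t_a$ its game time. We define $t_a$ even if the sprint is cancelled. The schedule has the following properties.

**(S1)** We have $0\le t_a\le H_1$, and the times of different sprints are independent.

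**(S2)** For every $t$, $\Pr(t_a=t)\le2/H_{j(a)+1}$.

For a short sprint, $s$ is uniform on at least $32\mu(Q)\ge H_{j(a)+1}/2$ consecutive values, which proves (S2) for stages $j\ge2$. In stage 1 the value $s$ is reduced modulo $\tau$. This matters only if there are more than $\tau$ values, and then each residue has probability at most $2/\tau\le2/H_2$. For a long sprint the probability is at most $1/\tau$.

**(S3)** If two marks $a,b$ of stages at least $j$ lie in the same cell of $\mathcal P_j$, then $|t_a-t_b|\le H_j$.

For $j=1$ this follows from (S1). For $j\ge2$ the marks belong to the same cop, and it follows from (P2) and Lemma 4.3.

### 4.5. The robber is rarely met many times.

*Proof of Theorem 4.1.* For a mark $a$, let $B_a$ be the set of trajectories such that

* $Y_{t_a}=x_a$ and $Y_0\in A$;
* for each $0\le i<j(a)$, we have $Y_t\in F_i$ whenever $t_a\le t\le t_a+H_i$.

Since $F_0=A$ and $t_a\le H_0=H$, every trajectory in $B_a$ has $Y_H\in A$. Define
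$$Z=\sum_{a\text{ not cancelled}}\frac{\mathbf 1_{B_a}}{\mu(x_a)}.$$
Below, $\int$ denotes integration with respect to both $\mathbf m$ and the random schedule.

*First moment.* Fix the schedule and condition on $Y_{t_a}=x_a$. The past and the future are then independent, and by reversibility each is a copy of the chain started at $x_a$. By (3),
$$\sum_{i<j(a)}\big(h_i(x_a)+u_i(x_a)\big)<1/6.$$
So, by Lemma 2.2(c), the condition on the past and the condition on the future each fail with probability at most $e/6<1/2$. Hence $\mathbf m(B_a)\ge\mu(x_a)/4$. Allowing for cancellations, we get
$$\int Z\ge N/8.\tag{7}$$

*Second moment.* For any two marks and any schedule,
$$\frac{\mathbf m(B_a\cap B_b)}{\mu(x_a)\mu(x_b)}\le p_{|t_a-t_b|}(x_a,x_b).$$
By (2), the pairs from a common sprint contribute at most $C_1N$ to $\int Z^2$. Now let the sprint of $a$ be created before that of $b$, and put $j=j(a)\le j(b)$. There are two cases.

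*Case 1: $x_a$ and $x_b$ lie in different cells of $\mathcal P_j$.* Since $\mathcal P_1=\{V\}$, there is an index $1\le i<j$ such that they share a cell of $\mathcal P_i$ but not of $\mathcal P_{i+1}$. By (S3), $|t_a-t_b|\le H_i$. So a trajectory in $B_a\cap B_b$ travels between $x_a$ and $x_b$ without leaving $F_i$. The robber moves along edges, and by (P1) these vertices lie in different components of $F_i$. Thus the pair contributes nothing.

*Case 2: $x_a$ and $x_b$ lie in the same cell of $\mathcal P_j$.* By (S1)–(S3), and since $H_j\ge1$, the pair contributes at most
$$\frac4{H_{j+1}}\sum_{0\le t\le H_j}p_t(x_a,x_b)\le\frac{4e(H_j+1)}{H_{j+1}}R_{H_j}(x_a,x_b)\le\frac{8e}\eta R_{H_j}(x_a,x_b).$$

Fix $b$, and sum $R_{H_{j(a)}}(x_a,x_b)$ over all marks $a$ of earlier sprints. The result is the value of $u_1(x_b)+\cdots+u_{j(b)}(x_b)$ just before the sprint of $b$ was created. At that moment $x_b$ belonged to the uncovered region, so this value is less than $1/6+1<2$. Counting both orders of each pair, we conclude that
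$$\int Z^2\le(C_1+32e/\eta)\,N.\tag{8}$$

By (7), (8) and the Cauchy–Schwarz inequality, some schedule satisfies
$$\mathbf m(Z>0)\ge\frac N{64(C_1+32e/\eta)}.$$
Every trajectory with $Z>0$ is in $A$ at times $0$ and $H$, and meets a cop by time $H$. Divide the cops into $63$ groups of at most $k$. One group meets at least $1/63$ of this mass, and Lemma 4.4 completes the proof. $\square$

## 5. BOUNDS FOR GENERAL GRAPHS

### 5.1. General upper bound.

Our main result is the following.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $G$ be a connected graph and let $K\ge1$. Suppose the robber follows a Markov chain that moves along edges of $G$ or stays in place, and is reversible with respect to a strictly positive distribution $\pi$. Suppose also that $Y_0$ has distribution $\pi$. Then there are $K$ walks, depending on $G$ and on the chain, for which*
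$$E(T)\le\frac C{K\pi_{\min}}.$$

Repeating one round of search is not enough, because an unsuccessful round changes the robber's distribution. We keep track of this as follows. Say that $f:V\to[0,1]$ *dominates at time $t$* if
$$\mathbf m(Y_t=x,\ T>t)\le\mu(x)f(x)\quad\text{for all }x.$$
In that case $Pf$ dominates at time $t+1$, whatever the cops do. Put $\alpha(f)=\|f\|^2/M$. Then $\alpha(Pf)\le\alpha(f)$, and by Cauchy–Schwarz $\Pr(T>t)\le\sqrt{\alpha(f)}$.

**Lemma 5.2.** *There is a constant $c_3>0$ with the following property. Let $f:V\to[0,1]$, $\alpha=\alpha(f)$, $k\ge1$ and $H=L\lceil M/k\rceil$. There are $k$ walks and a function $f':V\to[0,1]$ with*
$$\alpha(f')\le\alpha-c_3\alpha^{1.1}$$
*such that, if $f$ dominates at some time and $k$ cops follow these walks from that time on, then $f'$ dominates $2H$ turns later.*

*Proof.* We may assume that $\alpha>0$ and that the starting time is $0$. We will choose $c_3\le1/2$. Write $f_t=P^tf$ and $\beta=\alpha^{1.1}M$. If $\|f\|^2-\|f_H\|^2\ge c_3\beta$, take $f'=f_{2H}$.

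Otherwise some $t<H$ has $\|f_t\|^2-\|f_{t+1}\|^2\le c_3\beta/H$ and $\|f_t\|^2\ge\alpha M/2$. Put $g=(f_t+f_{t+1})/2$. Every eigenvalue $z$ of $P$ satisfies $(1-z)(1+z)^2/4\le(1-z^2)/2$. Together with $g\ge f_t/2$, this gives
$$H\mathcal E(g)\le c_3\beta/2,\qquad\|g\|^2\ge\alpha M/8.$$

*Choice of a set.* Let $s\in(0,1]$ maximize $s^{2.2}\mu(g\ge s)$, and call the maximum $\theta$. Then $\mu(g\ge s/2)\le5\mu(g\ge s)$. With $y_0=\sqrt\alpha/4$ we have
$$\frac{\alpha M}8\le\int_0^12y\,\mu(g\ge y)\,dy\le y_0^2M+10\,\theta\,y_0^{-0.2}.$$
It follows that $s^2\mu(g\ge s)\ge\theta\ge\beta/220$.

Apply Lemma 2.3 with $\varphi=\min(1,(2-2g/s)_+)$ and $\varepsilon=1/4000$. We obtain a set $A$ with $\{g\ge s\}\subseteq A\subseteq\{g>s/2\}$ and
$$\lambda_H(A)\le20\varepsilon\mu(A)+\frac{2c_3\beta}{s^2\varepsilon^2}\le\Big(\frac1{200}+\frac{440c_3}{\varepsilon^2}\Big)\mu(A)\le\frac{\mu(A)}{100},$$
provided that $c_3$ is small enough.

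*The search.* Theorem 4.1 now gives $k$ walks and a set $B$ of trajectories, with $\mathbf m(B)\ge c_2\mu(A)$, that meet these walks and are in $A$ at times $0$ and $H$. Since $g(Y_0)>s/2$ on $B$, there is $t'\in\{t,t+1\}$ with
$$\int_Bf_{t'}(Y_0)\,d\mathbf m\ge c_2s\mu(A)/2.$$
Let the cops wait until time $t'$, follow the walks for $H$ turns, and then wait again. Define
$$\psi(x)=\frac1{\mu(x)}\int_{B\cap\{Y_H=x\}}f_{t'}(Y_0)\,d\mathbf m .$$
Then $0\le\psi\le f_{t'+H}$, and by the Markov property $f_{t'+H}-\psi$ dominates at time $t'+H$. As $\psi$ vanishes outside $A$,
$$\|\psi\|^2\ge\frac{\langle\psi,1\rangle^2}{\mu(A)}\ge\frac{c_2^2s^2\mu(A)}4\ge\frac{c_2^2\beta}{880}.$$
Finally, $\|f_{t'+H}-\psi\|^2\le\|f\|^2-\|\psi\|^2$. So $f'=P^{H-t'}(f_{t'+H}-\psi)$ is as required if $c_3\le c_2^2/880$. $\square$

*Proof of Theorem 5.1.* We may assume $K<n\le M$, since otherwise the cops can occupy every vertex. We play rounds $j=1,2,\ldots$, each given by Lemma 5.2, starting from the dominating function $f\equiv1$. All rounds can be computed before the game begins.

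Put $k_j=\lfloor K/(2j^2)\rfloor$. Since $\sum_jk_j<K$, we can reserve $k_j$ cops for round $j$ and keep one spare cop.

If $k_j\ge1$, the reserved cops wait at their starting vertices from time $0$, and we apply the lemma with $k=k_j\ge K/(4j^2)$. If $k_j=0$, the spare cop takes $n$ turns to reach his starting vertex. During these turns the dominating function $f$ is replaced by $P^nf$, to which we apply the lemma with $k=1$. In this case $M\le2j^2M/K$. Either way, round $j$ lasts $O(j^2M/K)$ turns.

Let $\alpha_j$ be the value of $\alpha$ after round $j$, so that $\alpha_0=1$ and $\alpha_j\le\alpha_{j-1}-c_3\alpha_{j-1}^{1.1}$. As long as $\alpha_j>0$, this gives $\alpha_j^{-0.1}\ge\alpha_{j-1}^{-0.1}+c_3/10$. Hence $\alpha_j=O(j^{-10})$, and the robber survives $j$ rounds with probability $O(j^{-5})$. Therefore
$$E(T)=\sum_{j\ge1}O\big(j^{-5}\cdot j^2M/K\big)=O(M/K).\qquad\square$$

### 5.2. General lower bound.

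For $K=c(G)$ the next bound is essentially [5, Lemma 5.1]. We include a short proof for general $K$.

**Lemma 5.3.** *If $K\le n/2$, then $dct_i(G,K)\ge\delta n/(12\Delta K)$.*

*Proof.* The uniform distribution is bounded by the stationary measure $\deg(x)/(\delta n)$. Hence $\Pr(Y_t=x)\le\Delta/(\delta n)$ for all $t$ and $x$. With $z=\delta n/(\Delta K)$, a union bound gives $\Pr(T\le t)\le(2t+1)/z$. Also $\Pr(T>0)\ge1/2$. Therefore
$$E(T)\ge\tfrac12\max\{1,\lfloor(z+2)/4\rfloor\}\ge z/12.\qquad\square$$

## 6. THE CAPTURE TIME FOR SPECIAL GRAPH FAMILIES

Let $\kappa=2|E|/(\delta n)$ be the ratio of the average degree to the minimum degree.

**Theorem 6.1.** *For every connected graph $G$ and every $K\ge1$,*
$$dct_i(G,K)\le C\kappa^2n/K .$$
*In particular, $dct_i(G,K)=O(n/K)$ for all trees, all connected planar graphs and all connected regular graphs.*

*Proof.* For the simple random walk, $\pi_{\min}=1/(\kappa n)$. So the uniform distribution is at most $\kappa\pi$. For the walks of Theorem 5.1, changing the initial distribution from $\pi$ to uniform therefore multiplies $E(T)$ by at most $\kappa$. For the three families we have $\kappa<2$, $\kappa<6$ and $\kappa=1$, respectively. $\square$

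**Corollary 6.2.** *On every family of connected graphs with $\Delta/\delta$ bounded, and uniformly for $1\le K\le n/2$,*
$$dct_i(G,K)=\Theta(n/K).$$
*Consequently,*
$$dct_i(G)=\Theta\Big(\frac n{c(G)}\Big),\qquad F_i(G)=\Theta\Big(\frac{c(G)\,ct_i(G)}n\Big).$$
*The implied constants depend only on the bound on $\Delta/\delta$.*

*Proof.* Combine Theorem 6.1 with Lemma 5.3, noting that $\kappa\le\Delta/\delta$. Moreover $c(G)\le n/2$, because a connected graph has a dominating set of at most $n/2$ vertices. $\square$

Thus, for graphs of bounded degree and for regular graphs, the order of the invisible cost of drunkenness is determined by the adversarial game alone.

**Remark.** For the square grid, the order $\Theta(n)$ is stated in [5, Theorem 6.7]. The argument there keeps both cops at rest, which is not sufficient. A random walk that reaches a vertex of the grid visits it $\Omega(\log n)$ times on average in the next $n$ turns, so two resting cops need $\Omega(n\log n)$ expected turns. Corollary 6.2 shows that the statement itself is correct.

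**Remark.** If $P$ is admissible and symmetric, then $\pi$ can be taken uniform, and Theorem 5.1 gives $E(T)=O(n/K)$ on every connected graph. The Cauchy-like walk of [2] is symmetric but jumps between non-adjacent vertices. So the assumption that the robber moves along edges cannot be dropped.

## 7. CONCLUSION

We have shown that $K$ cops can find an invisible robber in expected time $O(1/(K\pi_{\min}))$, provided he follows a known stationary reversible chain along the edges of the graph. For the drunk robber this gives a linear bound when the average degree is $O(\delta)$, and the exact order of the capture time when $\Delta=O(\delta)$. We close with some *open problems*.

(1) *Does Theorem 5.1 hold for every initial distribution?* Our proof covers distributions with bounded density with respect to $\pi$.

(2) *Can the cops do without knowing the chain?* For example, is there for every $G$ one randomized walk that captures every symmetric admissible chain, started uniformly, in expected time $O(n)$?

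(3) *What is the best constant for one cop on regular graphs?* Is $dct_i(G,1)\le(1+o(1))n$, matching the bound of [8] for a visible robber?
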